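# Balanced Network Search from All Sources in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** A balanced network search (BNS) finds, for one source, the strictly reachable nodes, a valid path to each of them, and the blossom bases. We compute this information for all sources of an $n$-node balanced network without parallel arcs in deterministic time $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. Each path can then be listed in time proportional to its length. Repeating the fastest single-source search takes $O(nm)$ time for $m$ arcs, which is cubic for dense networks. The reachability relation alone has the complexity of Boolean matrix multiplication, up to an additive term $O(n^2\log^4 n)$.

**Keywords:** balanced networks; skew-symmetric graphs; valid paths; blossoms; transitive closure; $f$-factors

## 1. INTRODUCTION

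In a **balanced network** $N$, the nodes and the arcs come in complementary pairs $v,v'$ and $a,a'$. The complement of $(u,w)$ is $(w',u')$, and both have the same residual capacity. We omit arcs of residual capacity zero and write $cap(a)\in\{1,2\}$ for the residual capacity truncated at 2. Throughout, there are no loops or parallel arcs, except that an arc $(v,v')$ is parallel to its complement. Thus $m=O(n^2)$.

A walk is **valid** if it traverses each pair $a,a'$ at most $cap(a)$ times in total. Paths are simple, and every valid walk contains a valid path with the same ends. A node is **(strictly) reachable** from $s$ if a valid path leads to it. This relation is not transitive: the path $(u,w,w',u')$ is invalid if $cap(u,w)=1$.

Fix a source $s$. An arc is **accessible** if it lies on a valid walk from $s$. An accessible arc is **two-way** if its complement is accessible, and **one-way** otherwise. The pairs $\{v,v'\}$ with a reachable member, glued together along two-way arcs, form the **blossoms**. The **base** of a blossom is the node at which valid walks from $s$ first meet it.

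Fremuth-Paeger and Jungnickel [7, Theorem 17.1], building on [6], find the reachable nodes, valid paths, and blossom bases for one source in $O(m\alpha(m,n))$ time. Linear time is possible [10, 13], so a single search cannot be improved further. For all sources, the best deterministic bound known to us is the resulting $O(nm)$. The same bound appears in the structural algorithms for perfect matchings of de Carvalho and Cheriyan [3] and Kita [15].

For ordinary matchings, the reachability relation can be read from the inverse of a random Tutte matrix, as in Rabin and Vazirani [19] and Cheriyan [4]. This takes $n^{\omega+o(1)}$ time, but it may err and does not list the paths. The algebraic method of Gabow and Sankowski [9] for $f$-factors uses matrices of order $f(V)$. The recent almost-linear algorithm [18] finds one matching or factor, which is a different task.

We obtain reachability, paths, and bases **for all sources together in deterministic time $n^{\omega+o(1)}$** (Theorem 7.1). Here $\omega<2.38$. If $m\ge n^{\omega-1+\varepsilon}$, the time per source is polynomially smaller than the size of the network. For sparse networks, repeated search remains preferable.

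Our model is the transitive closure algorithm of Munro [17] and of Fischer and Meyer [5], which orders the strong components and eliminates them by matrix products. Most of the work lies in finding an order for which elimination preserves validity, and in treating a single block of this order in almost quadratic time.

Besides classical matching theory and [7, Theorem 17.1], we use two deterministic tools:

- A spanning forest of a $k$-vertex graph can be maintained under edge insertions and deletions in $O(\log^2k)$ amortized time per update [14].
- The Boolean product of two $n\times n$ matrices, with a witness for each nonzero entry, can be computed in $n^{\omega+o(1)}$ time [1].

## 2. THE AUXILIARY GRAPH

We first collect some matching theory; see [16] for background. Let $H$ be a graph with a perfect matching $M$, and let $\bar x$ be the mate of $x$. A **route** from $z_0$ to $\bar z_k$ is a path $z_0\bar z_0z_1\bar z_1\dots z_k\bar z_k$. Let $D(x)$, or $D_H(x)$, be the set of ends of routes from $x$. Then $y\in D(x)$ iff $x\in D(y)$. Edmonds' search computes $D(x)$ in almost linear time and supplies each route in time proportional to its length.

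An edge $xy$ is **allowed** if it belongs to a perfect matching, that is, if $y\in D(x)$. An edge outside $M$ is allowed iff it lies on an alternating cycle. The vertex sets of the components formed by the allowed edges are the **factor components**.

A set $Z$ is a **barrier** if $H-Z$ has $|Z|$ odd components, which is the largest possible number. Every perfect matching joins $Z$ to these components, with one edge for each. For $z\in Z$, let $K(z)$ be the odd component containing $\bar z$. The even components form the **even part**, and no allowed edge leaves it. The digraph $\Delta(Z)$ on $Z$ has an arc $(z,w)$ if $w$ has a neighbor in $K(z)$.

By the Gallai–Edmonds theorem for $H-x$, the neighbors of $D(x)$ outside $D(x)$ form a barrier $Z(x)$ containing $x$. Its odd components are the components of $H[D(x)]$, and they are factor-critical. We denote its even part by $E(x)$.

**Lemma 2.1.** *Let $Z$ be a barrier.*

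(a) *A route from $z_0\in Z$ avoids the even part, and each $\bar z_i$ lies in $K(z)$ for some $z\in Z\cap\{z_0,\dots,z_i\}$.*

(b) *A factor component which meets $K(z)$ and is not contained in it contains $z$.*

(c) *Suppose that the odd components are factor-critical. For $z\in Z$, the set $D(z)$ is the union of the $K(w)$ with $w$ reachable from $z$ in $\Delta(Z)$. Each strong component of $\Delta(Z)$ lies in one factor component.*

*Proof.* (a) Let $\bar z_{i-1}\in K(z)$, with $z$ already on the route. Then $z_i\in Z$ or $z_i\in K(z)$. In the first case, $\bar z_i\in K(z_i)$. In the second, $\bar z_i\ne z$, so $\bar z_i\in K(z)$.

(b) Some allowed edge leaves $K(z)$. Since every perfect matching leaves $K(z)$ exactly once, this edge is $z\bar z$ or shares an alternating cycle with it.

(c) Factor-criticality gives a route from $z$ through $K(z)$ to any vertex of $K(z)$. Hence paths and cycles of $\Delta(Z)$ expand to routes and alternating cycles. Conversely, the vertices reachable from $z$ form a barrier, to which (a) applies. ∎

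Call $H$ **rooted at $r$** if $r$ is in the even part of no nonempty barrier. Then $H$ is connected, and it is rooted at every vertex of the factor component of $r$. By Lemma 2.1(a), and by considering the barriers $Z(v)$, an equivalent condition is that *every vertex has a route to $r$ or to $\bar r$*.

An **ear** is a route on new vertices, each of whose ends is joined to an old vertex. The equivalent condition shows that adding ears or edges preserves rootedness. The next lemma is in the spirit of Lovász's cathedral theorem [16] and of Kita's work [15].

**Lemma 2.2.** *Let $H$ be rooted at $r$, let $F$ be the factor component of $r$, and let $x\in F$.*

(a) *$Z(x)=F-D(x)$, and $D(y)=D(x)$ for all $y\in Z(x)$.*

(b) *Every component of $H-F$ adjacent to $x$ is an even component of $H-Z(x)$.*

(c) *If $u\notin D(x)$, then $D(u)\supseteq D(x)$.*

*Proof.* (a) A sink strong component of $\Delta(Z(x))$ is a barrier whose even part contains the rest of $Z(x)$. So this component contains $x$. By Lemma 2.1(c), all of $Z(x)$ is reachable from $x$. Hence $\Delta(Z(x))$ is strongly connected. Now use Lemma 2.1(c) and $F\cap E(x)=\emptyset$.

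(b) An edge $xu$ with $u\notin F$ is not allowed, so $u\in E(x)$. The even component containing $u$ avoids $F$ and has all its neighbors in $F$.

(c) By (a), we may assume $u\in E(x)$. Follow a route from $u$ to $r$ or $\bar r$ until it first leaves $E(x)$, at some $w\in Z(x)$. Any route from $w$ avoids $E(x)$ and can be appended. ∎

The **auxiliary graph** $G$ of $N$ has vertices $v_1,v_2$ for each node $v$, and vertices $a_1,\dots,a_{cap(a)}$ for each arc $a$. The matching $M$ consists of the edges $v_iv'_i$ and $a_ia'_i$. The other edges are $v'_1v_2$ for each node $v$, and all $a_iu'_j$ for each arc $a$ with start node $u$.

We call $v_1v'_1v_2v'_2$ a **square** and $a_ia'_i$ a **link**. The vertices $z_0,\dots,z_k$ of a route spell a valid walk. Conversely, there are enough copies to turn any valid path, possibly extended validly by one arc, into a route. Thus, for the source $s$ and every $i\le cap(a)$,

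$$v\text{ is reachable}\iff v'_2\in D(s_1),\qquad a\text{ is accessible}\iff a'_i\in D(s_1). \tag{1}$$

A **portion** is a subgraph of $G$ induced by whole squares and whole links. Squares are alternating cycles, so every union of factor components induces a portion. In a portion, a link is either a factor component by itself, or it lies on an alternating cycle and all its neighbors belong to its factor component.

## 3. SPARSE SUBNETWORKS

In a rooted portion, every source in the factor component of the root needs only a few links. We find them by refining a partition of the square vertices.

**Lemma 3.1.** *Let $H$ be a portion whose set $W$ of square vertices has size $k$. Let $H$ be rooted at $r\in W$, and let $F$ be the factor component of $r$. In $O(k^2\log^3k)$ time, one can find $F$, a partition of $W$, and for every part $X$ a portion $C_X\subseteq H$ containing $W$ and $O(k\log k)$ links, such that*

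$$D_{C_X}(x)\cap W=D_H(x)\cap W=W-X\qquad\text{for all }x\in X\cap F.$$

*Proof.* By rootedness, both vertices of every link have neighbors in $W$. So $H$ has size $O(k^2)$, and every link can be added as an ear to any portion containing $W$. A **contact** of a link $e\bar e$ is a pair of square vertices, one adjacent to $e$ and the other to $\bar e$. The contacts form a multigraph $L$ on $W$ with degrees $O(k)$.

*Initialization.* Search $H$ from $r$ and from $\bar r$, and let $C$ be the square of $r$. While a square is missing, take a link $e\bar e$ with $e$ adjacent to a square of $C$ and $\bar e$ adjacent to a missing square. Follow a route from $e$ to $r$ or $\bar r$ until it meets $C$. Add this ear, and complete the squares that it touches by further ears.

Links are not adjacent to each other, so each ear has at most twice as many links as matching edges in squares. Every route has length $O(k)$. In $O(k^2\log k)$ time, we obtain a portion $C\supseteq W$ which is rooted at $r$ and has $O(k)$ links.

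*Refinement.* We treat pairs $(X,C)$, with $C\supseteq W$ rooted at $r$, such that

$$W-X\subseteq D_C(x)\qquad\text{for all }x\in X. \tag{2}$$

Call $t\in X$ a **boundary vertex** if it is adjacent to $W-X$ or to a link of $C$ with a neighbor in $W-X$. If $X\ne W$, such a vertex exists because $C$ is connected. We add links to achieve the following:

- **(A)** If a link outside $C$ has a contact with both ends in $W-X$, then these ends lie in one component of $C[D_C(x)]$, for every $x\in X$.
- **(B)** Every vertex of $X$ which is joined to $W-X$ in $L$ is a boundary vertex.

For (B), one link per vertex suffices. For (A), take a spanning forest of the contacts in question and add their links. Indeed, by (2), both ends of such a contact have routes from $x$ which avoid the new link. Extending these routes puts both link vertices into $D_C(x)$.

We call *REFINE*$(W,C)$, where parameters are passed by value.

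**Procedure 1. Refinement of the Square Vertices**

```
procedure REFINE(X, C);
begin
add links to C so that (A) and (B) hold;
if X = W then x := r else x := a boundary vertex of X fi;
X1 := W − D_C(x);
if X1 = X then output (X, C)
else REFINE(X1, C); REFINE(X − X1, C)
fi
end.
```

*Correctness.* Let $F_C\subseteq F$ be the factor component of $r$ in $C$. We claim that it contains all boundary vertices. Let $t\in X-F_C$, and let $U$ be its component in $C-F_C$. A link in $F_C$ has no neighbor outside $F_C$. Hence $U$ contains all links of $C$ adjacent to $t$, and $U$ has a neighbor $y\in W\cap F_C$. By Lemma 2.2(b), $U$ and its neighbors avoid $D_C(y)$. Since $t\notin D_C(y)$, condition (2) gives $y\in X$. By (2) again, $U$ and its neighbors avoid $W-X$. So $t$ is not a boundary vertex.

The chosen vertex $x$ therefore lies in $F_C$. We have $x\in X_1\subseteq X$, and Lemma 2.2(c) shows that both recursive calls satisfy (2).

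Suppose that $X_1=X$. By Lemma 2.2(a), all boundary vertices lie in the barrier $Z=Z(x)$ of $C$. We extend $Z$ to a barrier of $H$ by treating each missing link $e\bar e$:

- If neither vertex has a neighbor in $W-X$, the link joins the even part.
- If only one has, say $e$, then the square neighbors of $\bar e$ lie in $Z$ by (B). We add $e$ to the barrier, and $\bar e$ becomes an odd component.
- If both have, then their neighbors in $X$ lie in $Z$ by (B). Their neighbors in $W-X$ lie in one odd component by (A), and the link joins it.

No odd component meets $X$, so $D_H(x)\cap W=W-X$ by Lemma 2.1(a). Lemma 2.2(a) and (2) give the assertion for the other vertices of $X\cap F$.

It follows that a square vertex lies in $F$ iff its mate is in another part. A link lies in $F$ iff its square neighbors are not all in one part. To see this, use an alternating cycle through the link if it lies in $F$, and Lemma 2.2(b) otherwise.

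*Running time.* There are $O(k)$ calls. At every split, the larger half continues the current **chain** of calls, and the smaller half $X_0$ starts a new chain. The sizes $|X_0|$ sum to $O(k\log k)$.

Along a chain, we keep the forest used for (A) and extend it by scanning the contacts at $X_0$, ignoring links already in $C$. The same scan restores (B). It covers $O(k|X_0|)$ contacts. A chain adds at most $2k$ links, and chains are nested $O(\log k)$ deep. Hence $C$ always has $O(k\log k)$ links, and all searches together take $O(k^2\log^2k)$ time.

To start a chain, we achieve (B) by the same scan, after finding the forest for (A) as follows. We keep $L$ in the structure of [14]. We delete the contacts at $X_0$ and those of the links in $C$, read the spanning forest, and reinsert them. Altogether, these are $O(k^2\log k)$ updates. ∎

## 4. A DEPTH FIRST DECOMPOSITION

We next order the factor components of $G$. For graphs with a unique perfect matching, and for networks without valid cycles, decompositions of this kind are due to Gabow, Kaplan, and Tarjan [8] and Babenko [2]. We use the depth first form of Edmonds' search from Gabow and Tarjan [11]. It is started at unvisited vertices until none remain.

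**Procedure 2. Depth First Search in a Portion**

```
procedure VISIT(c);
begin
mark c and mate(c) as visited;
B(c) := {mate(c)};
while an edge uv outside M, with u in B(c), is unscanned from u do
  scan uv from u;
  if v is unvisited then make uv a tree edge; VISIT(v)
  else
    if v is in a maximal set B(e), and e was visited after c then
      add to B(c) all vertices f and sets B(f)
        on the tree path from B(e) up to B(c)
    fi
  fi
od
end.
```

With disjoint set union, this takes almost linear time. The arguments $c$ are called **stems**, and $B(c)$ now denotes the set at the end of the call. As usual for shrinking odd cycles, $B(c)$ is factor-critical. Moreover, $B(c)-\bar c$ is a disjoint union of sets $\{f\}\cup B(f)$, so the sets $B(c)$ form a laminar family.

**Lemma 4.1.** (a) *No edge joins two disjoint sets $B(c)$ and $B(d)$.*

(b) *A factor component $F$ which meets $B(c)$ either contains $c$ or lies in $B(c)$.*

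*Proof.* (a) Such an edge $uv$ is not in $M$, so it is scanned from both ends. Let the later scan be from $v\in B(d)$, made by *VISIT*$(e)$. Then $B(e)\subseteq B(d)$. The vertex $v$ was visited no later than at the scan from $u$, and $e\ne v$. Hence *VISIT*$(e)$ was already running at that scan. At the scan from $v$, the vertex $u$ is thus in $B(e)$ or in a set begun later. So $u$ ends up in $B(e)$, a contradiction.

(b) For a stem $e$, let $H_e$ be induced by the vertices unvisited just before *VISIT*$(e)$, and let $V_e$ be the set visited during this call. At its end, the maximal sets $B(f)\subseteq V_e$ have no unvisited neighbors. By (a), their stems form a barrier of $H_e$ with even part $H_e-V_e$.

If $F\subseteq H_c$, apply Lemma 2.1(b) in $H_c$. Otherwise, the first stem $e$ of $F$ precedes $c$. Since $F$ is a factor component of $H_e$, we have $F\subseteq V_e$, and the call for $c$ is nested in that for $e$. At the start of *VISIT*$(c)$, the tree yields a route from $e$ to $\bar c$. It meets $B(c)$ only in $\bar c$.

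Suppose that $c\notin F$. Let $u$ be the last vertex of $F$ on this route, and let $w$ be the next one. Then $w\notin D(u)$, so $Z=Z(u)\cup\{w\}$ is a barrier. The route from $w$ to $\bar c$ extends to every vertex of $B(c)$. By Lemma 2.1(a), $B(c)$ lies in an odd component $K(z)$ with $z$ on the route from $w$ to $\bar c$. Thus $z\notin F$. But $F$ meets $K(z)$ and contains $u\in Z$, contrary to Lemma 2.1(b). ∎

Call a union $Y$ of factor components **closed** if it contains $B(c)$ for every stem $c\in Y$. Let $A(Y)$ consist of the stems of the maximal such sets. By Lemma 4.1(a), $A(Y)$ is a barrier of the graph induced by $Y$, with odd components $B(c)$, $c\in A(Y)$, and with no even part.

A strong component $A$ of $\Delta(A(Y))$, together with the sets $B(c)$ for $c\in A$, is a **piece** $P$. Removing sink components one at a time shows that pieces are unions of factor components. By Lemma 2.1(c), $A$ lies in one factor component $F(P)$. In $G[P]$, we have $D(c)=P-A$ for all $c\in A$, so $G[P]$ is rooted at these vertices. By Lemma 4.1(b), the set $P-F(P)$ is closed.

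To compute $F(P)$, take $c\in A$. If $\bar c$ is its only neighbor in $P-A$, then $F(P)=\{c,\bar c\}$. Otherwise, an edge from $c$ to another such neighbor is allowed and has a square vertex as an end. Lemma 3.1 applies with this vertex as the root.

**Lemma 4.2.** *The factor components of $G$ can be found in $O(n^2\log^4n)$ time.*

*Proof.* Run Procedure 2. Call $B(c)$ large if it has more than half of the vertices. If no set is large, let $Y$ be the whole vertex set.

Otherwise, let $B(c)$ be a minimal large set. Compute the factor component $F$ of $c$ from the piece containing $c$ in a separate search started at $c$. By Lemma 4.1(b), the vertices outside $B(c)\cup F$ form a union of factor components, and we recurse on them. By the same lemma, $Y=B(c)-F$ is closed with respect to the first search.

In both cases, no stem in $Y$ has a large set. Compute $F(P)$ for every piece $P$ of $Y$, and recurse on $B(e)-F(P)$ for every $e\in A(Y)\cap P$. The subproblems are disjoint and have at most half of the vertices. There are $O(\log n)$ levels, each costing $O(n^2\log^3n)$. ∎

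**Lemma 4.3.** *In $O(n^2\log^4n)$ time, the factor components can be numbered $F_1,\dots,F_q$ so that every component of every graph $G_j=G[F_1\cup\dots\cup F_j]$ is an even component of $G-Z$ for some barrier $Z$ of $G$.*

*Proof.* We remove the factor components one by one and number them backward. Run Procedure 2, and start with the closed set $V(G)$. To process a closed set, take its pieces with sinks first. For each piece $P$, remove $F(P)$ and then process $P-F(P)$. A set being processed has no edge to any other remaining vertex.

Let $Q$ be the component of the remaining graph which contains $P$, just before $F(P)$ is removed. By induction, $Q$ is an even component for a barrier $Z$ of $G$. The union of $Z$ with a barrier of $Q$ is a barrier of $G$. So it suffices to show that each component $U$ of $Q-F(P)$ is an even component for a barrier of $Q$.

Let $A$ be the strong component defining $P$. Since $A$ is now a sink, $Q-P$ is attached only to $A$. If $U\subseteq Q-P$, the barrier $A$ will do.

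Otherwise, $U\subseteq P$. Make $A$ a clique in $G[P]$, which changes no perfect matching. By Lemma 2.2(b), $U$ is an even component for the barrier $Z(x)$ of this graph, for some $x\in F(P)$. Here $x\notin A$, since otherwise $E(x)$ would be empty. Thus $A\subseteq D(x)$, and the clique $A$ lies in one odd component. Attaching the components of $Q-P$, which are even, and deleting the added edges does not reduce the number of odd components. So $Z(x)$ is the required barrier of $Q$.

The factor components are known from Lemma 4.2. We find $A(P-F(P))$ by descending in the laminar family through the sets with stems in $F(P)$. To build $\Delta(A(Y))$, we scan the edges at $A(Y)$ and locate their other ends by binary search, with the vertices numbered so that all sets $B(c)$ are intervals. Each stem belongs to at most one set $A(Y)$. These steps take $O(n^2\log n)$ time. ∎

## 5. ELIMINATION ORDERS

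We return to networks. All node sets in this section are closed under complementation. The **components** of an induced subnetwork $N[S]$ are formed by ignoring directions and regarding $v$ and $v'$ as adjacent.

A set $Q$ is **shielded** if no node of $Q$ is reachable from the end node of an arc leaving $Q$. An **elimination order** is an ordered partition of the nodes into **blocks** such that, for every union $S$ of initial blocks, all components of $N[S]$ are shielded.

Some arcs need preparation. Consider the arcs $(u',u)$, $(u,w)$, $(w,w')$ and their complements, all of capacity one. There is no valid cycle, yet neither $\{u,u'\}$ nor $\{w,w'\}$ is shielded. Both become shielded if we subdivide $(u,w)$ and its complement twice.

Use the numbering of Lemma 4.3. Call an arc **late** if one of its links comes strictly after the squares of both its ends. Let this link be $F_j$. The neighbors of a component of $G_{j-1}$ lie in a barrier, and a barrier contains no edge of $M$. Hence the two squares are in different components of $G_{j-1}$, which the link merges. It follows that there are fewer than $n/2$ late pairs. Applied to the later of two parallel links, the argument also shows that late arcs have capacity one.

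Form $\hat N$ by replacing each late pair $(u,w),(w',u')$ by paths $(u,p,q,w)$ and $(w',q',p',u')$ with new inner nodes and capacity one. The valid paths between original nodes correspond to those of $N$. The blocks of $\hat N$ are the node sets of the factor components which contain squares, and the sets $\{p,q,p',q'\}$. We order them as the corresponding sets $F_j$.

**Lemma 5.1.** *These blocks form an elimination order of $\hat N$.*

*Proof.* Let $Q$ be a component of an initial union of blocks. Let the arc $b$ leave $Q$ and end at $y$, in the block corresponding to $F_j$. New nodes come after their original neighbors, so $b$ starts at an original node. Likewise, a path from $y$ can first meet $Q$ only at an original node. The squares of the original nodes of $Q$ lie in one component $Q^*$ of $G_{j-1}$, since the links of arcs which are not late come no later than their last square. Let $Z$ be the barrier for $Q^*$ from Lemma 4.3.

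If $b$ is an original arc, its links precede $F_j$. They lie in $Q^*$, and so $y_1\in Z$. Otherwise, $b$ is the first arc of a subdivided arc $a$, and $a_1\in Z$. A valid path from $y$ to $Q$ would give a route from $y_1$ or $a_1$, respectively, which meets $Q^*$. This contradicts Lemma 2.1(a). ∎

**Lemma 5.2.** *Take the subnetwork induced by a block of $h$ nodes, and add arcs or raise capacities arbitrarily. The reachable nodes and path labels for all sources can be computed in $O(h^2\log^3h)$ time. The labels give each valid path in time proportional to its length.*

*Proof.* Blocks of new nodes have constant size. For any other block, the auxiliary graph contains a copy of some $G[F_j]$, which is rooted and includes all squares. The remaining links are ears. Thus Lemma 3.1 applies, with $W\subseteq F$.

For a source $s$, take the part $X$ containing $s_1$, and keep the $O(h\log h)$ arcs which have a link in $C_X$. By (1), the same nodes are reachable from $s$. Run the BNS of [7] on this subnetwork. ∎

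Let $N$ now be any network with an elimination order, and let $S$ be a union of initial blocks. We form $N/S$ from $N-S$. Whenever a valid path from $x\notin S$ to $y\notin S$ has at least one inner node, and all its inner nodes lie in $S$, we insert a **shortcut** $(x,y)$ of capacity two and assign one such path to it. A shortcut replaces any old arc with the same ends. Shortcuts come in complementary pairs; for $y=x'$, we insert two parallel ones.

**Lemma 5.3.** (a) *Reachability between nodes outside $S$ is the same in $N$ and $N/S$. Expanding the shortcuts of a valid path of $N/S$ gives a valid path of $N$.*

(b) *A valid path with both ends in a component $Q$ of $N[S]$ stays in $Q$.*

(c) *Let $u\in Q$ and $y\notin Q$. Then $y$ is reachable from $u$ iff there is an arc $(t,w)$ with $w\notin S$ such that $t$ is reachable from $u$ in $N[S]$ and $y$ is reachable from $w$ in $N$. Any two such paths, joined by $(t,w)$, form a valid path.*

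(d) *The blocks in $S$ form an elimination order of $N[S]$, and the others form one of $N/S$.*

*Proof.* (a) A valid path of $N$ gives a path of $N/S$. This path is valid because shortcuts have capacity two.

For the converse, note that the path assigned to a shortcut runs through one component of $N[S]$. Paths through different components share no inner node and no pair of complementary arcs. So the expansion is a valid path if all its shortcuts use different components. Otherwise, choose two shortcuts using the same component $Q$ which are as close as possible. The segment between them expands to a valid path which avoids $Q$. It starts at the end node of an arc leaving $Q$, and it can be continued by an arc entering $Q$. This is impossible, since $Q$ is shielded.

(b) This is immediate from shielding.

(c) For necessity, take the first arc leaving $Q$. For sufficiency, observe that the first path lies in $Q$, whereas every valid path from $w$ avoids $Q$.

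(d) The first assertion is clear. Let $T\supseteq S$ be a union of initial blocks. A component $Q$ of $(N/S)[T-S]$ lies in a component $Q^*$ of $N[T]$. The end node of an arc leaving $Q$ lies outside $T$, and it is also the end node of an arc of $N$ leaving $Q^*$. Now use (a) and the shielding of $Q^*$. ∎

## 6. BLOSSOM BASES

The bases can be recovered from the reachability relation. Fix a source $s$, and let $R$ be the set of reachable nodes. A blossom is either a pair with just one reachable node, which is its base, or it is **proper**, that is, contained in $R\cap R'$.

Let $U_s$ be the multigraph whose vertices are the pairs $\{v,v'\}\subseteq R$, with $cap(a)$ edges for each pair of arcs $a,a'$ between them. The following form of the classical blossom structure (compare [6, 13]) suits our purpose.

**Lemma 6.1.** *Each component of $U_s$ either contains $s$ or is entered by exactly one arc from $R-R'$. Call $s$, or the end node of this arc, its entry. The proper blossoms are the 2-edge-connected components of $U_s$. The base of each is the entry, or the end node of the arc which enters it over a bridge from the side of the entry.*

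*Proof.* Consider the barrier $Z(s_1)$ of $G$. By (1), the vertices $v_2$, for $v$ in a proper blossom, lie in a single odd component $K(z)$. If the blossom contains $s$, then $z=s_1$. If a one-way arc $a$ ends in it, then $a'_i\in K(z)$ and $a_i\notin D(s_1)$, so $z=a_i$ for every $i\le cap(a)$.

Thus no one-way arc ends in a proper blossom containing $s$. Exactly one, the **prop**, ends in any other proper blossom. It has capacity one, and valid walks first enter the blossom by it. In particular, the props form no directed cycle of blossoms.

If an arc $a$ starts in $R$ and is not accessible, then every valid path to its start node uses $a'$, so $a'$ is accessible. Hence every edge of $U_s$ between different blossoms is a prop, and so is every arc from $R-R'$ into $R\cap R'$. Each component of $U_s$ is therefore a tree of blossoms, directed by the props. The base of its root is the entry, and valid walks enter the component only there.

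Finally, consider a bridge, and let $a$ be its arc directed away from the entry. A valid walk using $a'$ would have to use $a$ first, which capacity one forbids. So no bridge is two-way, and no bridge lies inside a blossom. ∎

**Lemma 6.2.** *Given the reachability relation, the blossom bases for all sources can be found in $n^{\omega+o(1)}$ time.*

*Proof.* One Boolean product finds all entries. The simple graph underlying $U_s$ is an induced subgraph of one fixed graph on the node pairs. For each $s$, we compute a spanning forest of it, and then a spanning forest of the remaining edges. The union of the two forests has the same bridges as the simple graph, and those of multiplicity one are the bridges of $U_s$. Lemma 6.1 then gives the bases in $O(n)$ time per source.

We build the forests for all $s$ together in $O(\log n)$ rounds of Borůvka's algorithm. Consider the second forest. Let $\lambda_s(v)$ name the current tree of $v$, and let $\pi_s(v)$ be its parent in the first forest, with roots being their own parents. For all $s$ and all $v\in U_s$, a round must find a neighbor $w\in U_s$ such that

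$$\lambda_s(w)\ne\lambda_s(v),\qquad w\ne\pi_s(v),\qquad \pi_s(w)\ne v,$$

if one exists. We test the inequalities bit by bit, a device also used in [12]. Prescribe one bit position and its value in each of $\lambda_s(w)$, $w$, and $\pi_s(w)$. Multiply the matrix of the pairs $(s,w)$ with $w\in U_s$ and with these values by the adjacency matrix. Accept the witness for $(s,v)$ if the three right-hand sides have the opposite values.

A round thus needs $O(\log^3n)$ products. For the first forest, only the first inequality is tested. ∎

## 7. AN ALL-SOURCES BNS ALGORITHM

We apply the following procedure to $\hat N$. Steps on empty networks are skipped.

**Procedure 3. Reachability from All Sources**

```
procedure CLOSURE(N);
begin
choose a block T with at most half of the nodes before it
  and at most half of the nodes after it;
S := the union of the blocks before T;
CLOSURE(N[S]);
N1 := N/S;
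solve N1[T] by Lemma 5.2;
CLOSURE(N1/T);
combine the results for N1[T] and N1/T by Lemma 5.3;
combine the results for N[S] and N1 by Lemma 5.3
end.
```

Let $\mu(n)$ be a deterministic time bound for the Boolean product of $n\times n$ matrices, with $\mu(n)/n^2$ nondecreasing and $\mu(2n)=O(\mu(n))$.

**Theorem 7.1.** *Let $N$ be a balanced network with $n$ nodes and no parallel arcs other than complementary ones.*

(a) *The set of all pairs $(s,v)$ such that $v$ is strictly reachable from $s$ can be computed deterministically in $O(\mu(n)+n^2\log^4n)$ time.*

(b) *In deterministic time $n^{\omega+o(1)}$, one can build a structure of $O(n^2)$ words which, for any such pair, lists a valid path from $s$ to $v$ in time $O(1+\ell)$, where $\ell$ is its length.*

(c) *In deterministic time $n^{\omega+o(1)}$, one can compute the base of the blossom containing $v$ for every source $s$ and every $v$ such that $v$ or $v'$ is strictly reachable from $s$.*

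*Proof.* By Lemmas 4.3 and 5.1, we obtain $\hat N$, which has $O(n)$ nodes, and its elimination order in $O(n^2\log^4n)$ time. By Lemma 5.3(d), all networks in Procedure 3 have elimination orders. Inside a block, elimination only adds arcs or raises capacities, so Lemma 5.2 applies.

(a) Consider one elimination. Let $R_S$ be the reachability matrix of $N[S]$. Let $I$ and $J$ be the adjacency matrices of the arcs entering and leaving $S$.

An entering arc $b$, a valid path in $N[S]$, and a leaving arc $c$ form a valid walk unless $c=b'$ and $cap(b)=1$. By shielding, the walk is not closed. So the shortcuts $(x,y)$ with $y\ne x'$ are given by $IR_SJ$. For $y=x'$, we repeat the product with all entries $(t,t')$ of $R_S$ set to zero. We also test directly whether an arc $(x,t)$ of capacity two has $R_S(t,t')=1$.

Once $N/S$ is solved, Lemma 5.3(a) and (b) settle the pairs outside $S$ and the pairs within one component of $N[S]$. By Lemma 5.3(c), multiplication by $R_SJ$ settles the pairs $(u,y)$ with $u\in S$ and $y\notin S$. The pairs $(y,u)$ follow by complementing the paths from $u'$ to $y'$. A second multiplication by $R_SJ$ then settles the pairs in different components of $N[S]$.

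A call on $k$ nodes thus costs $O(\mu(k))$, apart from its block and two calls on at most $k/2$ nodes each. These costs sum to $O(\mu(n))$. All blocks together cost $O(n^2\log^3n)$.

(b) Compute the products with witnesses. For a shortcut, store its first arc, a reference to its inner path, and its last arc. For a pair settled by Lemma 5.3(c), store the arc $(t,w)$ and references to the two paths. A pair settled by Lemma 5.2 refers to the labels computed there. All other pairs copy an existing reference, with a flag for complementation. The sizes of the calls halve, so this takes $O(n^2)$ words.

By Lemma 5.3, recursive expansion yields a valid path. Every reference to a nonempty path produces at least one arc directly, in time proportional to the number of arcs that it produces directly. Every shortcut produces at least two arcs. Hence the total work is proportional to the final length. Suppressing the subdivision nodes shortens the path by a factor of at most three.

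(c) Apply Lemma 6.2 to $N$. ∎

Part (a) is optimal up to its additive term. Two Boolean matrices define a digraph with three layers. Together with a disjoint complementary copy, it is a balanced network in which every path is valid, and its reachability relation contains the product.

## SUMMARY

Strict reachability, valid paths, and blossom bases can be computed for all sources of a balanced network in deterministic time $n^{\omega+o(1)}$. This improves the bound $O(nm)$ whenever $m\ge n^{\omega-1+\varepsilon}$. The paths need not be shortest ones.

For an application, let an $f$-factor of a simple graph on $n$ vertices be given. Introduce unit arcs $(u,v'),(v,u')$ for each edge $uv$ outside the factor, and unit arcs $(u',v),(v',u)$ for each edge in it. Valid walks are alternating trails, and the symmetric difference of two factors decomposes into such trails. Write $\chi_x$ for the indicator of $x$. Then a factor with degrees $f+\chi_x+\chi_y$, $f-\chi_x-\chi_y$, or $f+\chi_x-\chi_y$ exists iff there is a valid path from $x$ to $y'$, from $x'$ to $y$, or from $x$ to $y$, respectively.

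Theorem 7.1 decides all these questions in deterministic time $n^{\omega+o(1)}$, independently of $f$. For each feasible change, it then lists edges to be exchanged in time proportional to their number. For $f\equiv1$, with one perfect matching given, it determines all pairs $x,y$ whose deletion leaves a perfectly matchable graph, without the randomization of [4, 19].
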